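\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\spp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\opt}{opt}

\title{Decomposing Fractional Solutions of Binary Integer Programs:\\ The optimal factor under a bounded integrality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x^*$ be a point with $t$ nonzero coordinates in the linear relaxation of a binary integer program with integrality gap $g$. The Fractional Decomposition Tree algorithm of Carr, Haddadan and Phillips finds, in polynomial time, a convex combination of feasible integer solutions dominated by $g^tx^*$. We replace the exponential factor $g^t$ by the sublinear factor $1+(g-1)t/\log t$. More generally, for every $r\le t$ we obtain the factor $1+(g-1)t/r$ deterministically, in time $2^{O(r)}$ times a polynomial. We prove that this tradeoff is optimal up to absolute constants, for every $g>1$, when the relaxation is given by a separation oracle. Under the randomized Exponential Time Hypothesis, the order $t/\log t$ is also optimal for explicit formulations with auxiliary continuous variables. In particular, in these two models no polynomial-time algorithm achieves a factor that depends on the gap alone.
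\end{abstract}

\section{Introduction}

This paper is about turning fractional solutions of a binary integer program (IP) into integer solutions, when all we know about the program is that its linear-programming (LP) relaxation has a finite integrality gap. Most rounding algorithms are designed for one problem, and a bound on the gap comes out of their analysis. We go in the other direction. A small gap says that good integer solutions exist for every nonnegative objective, and we ask how much this fact alone helps in finding them.

To be precise, let $P\subseteq[0,1]^n$ be a nonempty rational polytope. The points of $S=P\cap\{0,1\}^n$ are the \emph{solutions}. The polytope may be given by a system $Ax\ge b$. It may be given by an \emph{extended formulation}, which is a system with auxiliary continuous variables whose projection is $P$. It may also be given by a separation oracle, together with a bound (in unary) on the encoding length of each defining inequality. We write $N$ for the size of the input. In all three cases one can optimize over $P$ in time polynomial in $N$ \cite{GLS}. Logarithms written $\log$ are in base 2.

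\begin{definition}
The integrality gap $g(P)$ is the least $g\ge1$ such that $\min_{z\in S}cz\le g\min_{x\in P}cx$ for all $c\ge0$, and is infinite if there is no such $g$. A \emph{$C$-decomposition} of $x^*\in P$ is a convex combination $\sum_i\lambda_iz^i$ of solutions with $\sum_i\lambda_iz^i\le Cx^*$.
\end{definition}

A $C$-decomposition contains, for each $c\ge0$, a solution of cost at most $C\cdot cx^*$. Carr and Vempala \cite{CV04}, extending work of Goemans \cite{Goe95}, showed that every point of $P$ has a $C$-decomposition exactly when $C\ge g(P)$. Their theorem does not give an algorithm. Carr, Haddadan and Phillips asked for the smallest $C$ that can be reached in polynomial time, and gave the Fractional Decomposition Tree (FDT) algorithm. Throughout, $t=|\spp(x^*)|\ge1$ is the number of nonzero coordinates of $x^*$.

\begin{thm}[Carr, Haddadan, Phillips {\cite[Theorem 4]{CHP}}]\label{thm:fdt}
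If $g=g(P)$ is finite, then FDT computes in polynomial time a $g^t$-decomposition of $x^*$ with at most $t$ terms.
\end{thm}

We know of no better guarantee in the literature for general binary IPs. On the negative side, Feige and Jozeph \cite{FJ15} showed under a standard complexity assumption that some relaxations have no polynomial-time rounding that matches their gap. There the objective is part of the instance. A hard instance for our question must have a small gap for all nonnegative objectives at once.

\subsection{Algorithms and Theory Contributions}

Our main result, proved in Sections \ref{sec:feasible} and \ref{sec:thin}, removes the exponential loss from Theorem \ref{thm:fdt} under the same hypothesis.

\begin{thm}\label{thm:main}
Suppose $g=g(P)$ is finite. There is a deterministic algorithm that, given $x^*\in P$ and an integer $1\le r\le t$, computes in time $2^{O(r)}N^{O(1)}$ a $C$-decomposition of $x^*$ with at most $t$ terms, where
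\[ C= 1+(g-1)\,\frac tr . \]
The algorithm does not need to know $g$.
\end{thm}

Already for $r=1$ the factor is smaller than $g^t$ whenever $g>1$ and $t>1$. With $r=\min\{t,\lceil\log N\rceil\}$ the time is polynomial and $C\le 1+(g-1)\max\{1,t/\log N\}$. For $t\ge2$ this is at most $1+(g-1)t/\log t$.

The idea is as follows. By the metarounding method of Carr and Vempala \cite{CV02}, it is enough to round for one cost vector at a time. FDT may lose a factor $g$ whenever it fixes a variable, and these losses multiply. If we only \emph{buy} variables, meaning that we pay for them and then treat them as free, the remaining LP value never increases and the losses add. This gives the case $r=1$. To gain the factor $r$ we \emph{delete} variables in large batches, each chosen among about $2^r$ candidates. We can afford about $1/(g-1)$ rounds of deletion, and we show that after that many rounds it is cheap to buy everything that is left.

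\subsection{Lower Bounds}

FDT and our algorithm can both be run with only a separation oracle for $P$. In Section \ref{sec:oracle} we show, without any complexity assumption, that Theorem \ref{thm:main} is optimal for such algorithms.

\begin{thm}\label{thm:oracle}
Let $g>1$ be rational, and let $t\ge80$ and $r\ge\log t$ be integers. No randomized algorithm making at most $2^r$ separation queries finds a
\[ \frac{(g-1)\,t}{72\,r}\text{-decomposition} \]
with probability at least $1/2$ on every instance with $n=t$ and $g(P)\le g$. This holds even if $P$ is defined in $[0,1]^t$ by covering inequalities whose encoding length is polynomial in $t$ and the length of $g$.
\end{thm}

Thus, once $2^r$ exceeds a fixed polynomial in $N$, the best factor attainable with $2^r$ queries is $\Theta(1+(g-1)t/r)$ for $r\le t$. In Section \ref{sec:eth} we treat algorithms that see the whole formulation. We use extended formulations, to which Theorem \ref{thm:fdt} also applies \cite[Section 6]{CHP}.

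\begin{thm}\label{thm:eth}
Assume the randomized Exponential Time Hypothesis. There is a constant $\beta$ such that the following holds for every integer $\alpha\ge1$ and every rational $g\ge\beta\alpha$. No randomized algorithm with running time $O(N^\alpha)$ finds a
\[ \frac{g\,t}{\beta\alpha\log N}\text{-decomposition} \]
with probability at least $1/2$ on every extended formulation with $g(P)\le g$, $N\le t^{\beta\alpha}$ and $t$ sufficiently large.
\end{thm}

This matches Theorem \ref{thm:main} with $r=\Theta(\alpha\log N)$. On these instances $\log N=O(\alpha\log t)$. So no polynomial-time algorithm guarantees a factor $\phi(g)\cdot o(t/\log t)$ on instances of gap at most $g$, whatever the function $\phi$.

\subsection{Contribution summary}
\begin{itemize}
\item A short greedy algorithm lowers the FDT factor from $g^t$ to $1+(g-1)t$.
\item A thinning algorithm lowers it to $1+(g-1)t/r$ in time $2^{O(r)}N^{O(1)}$.
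\item This tradeoff is tight for separation oracles, for every gap $g>1$.
\item The polynomial-time order $t/\log t$ is tight for extended formulations, unless the randomized Exponential Time Hypothesis fails.
\end{itemize}

\section{Finding a Cheap Feasible Solution}\label{sec:feasible}

In this section and the next, $g=g(P)$ is finite and the variables are ordered so that $\spp(x^*)=[t]$. We identify a set $Z$ with its incidence vector $\chi^Z$ and write $c(Z)=\sum_{i\in Z}c_i$. For a rational cost vector $c\ge0$, let $L=cx^*$. The following two lemmas give Theorem \ref{thm:main} for $r=1$.

\begin{lemma}\label{lem:buy}
Given $c\ge0$, we can find a solution $Z\subseteq[t]$ with $c(Z)\le(1+(g-1)t)L$ by solving $O(t^2)$ linear programs.
\end{lemma}

\begin{lemma}\label{lem:meta}
Let $C\ge1$. Suppose an algorithm $\mathcal A$ returns, for each rational $c\ge0$, a solution $Z\subseteq[t]$ with $c(Z)\le C\cdot cx^*$. Then we can find a $C$-decomposition of $x^*$ with at most $t$ terms in polynomial time, counting each call to $\mathcal A$ as one step. The value of $C$ need not be known.
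\end{lemma}

\subsection{Proof of Lemma \ref{lem:buy}: The Buy Algorithm}

For $B\subseteq U\subseteq[t]$, think of $B$ as the variables already bought and of $U$ as the variables still allowed. Let
\[ \LP(B,U)=\min\Big\{\sum_{i\notin B}c_ix_i \;:\; x\in P,\ \spp(x)\subseteq U\Big\}, \]
with value $\infty$ if there is no such $x$. Note that $\LP(B,[t])\le L$. Our algorithms use the gap only through the next statement.

\begin{lemma}\label{lem:residual}
If $\LP(B,U)$ is finite, some solution $Z\subseteq U$ has $c(Z\setminus B)\le g\LP(B,U)$.
\end{lemma}
\begin{proof}
Use cost $0$ on $B$, cost $c_i$ on each $i\in U\setminus B$, and cost $1+g\LP(B,U)$ on each variable outside $U$. The LP optimum for these costs is at most $\LP(B,U)$, so some solution costs at most $g\LP(B,U)$. That solution cannot use a variable outside $U$.
\end{proof}

Call $U$ \emph{feasible} if it contains a solution. By Lemma \ref{lem:residual} this happens exactly when $\LP(\emptyset,U)$ is finite, so one LP decides it. To extract a solution from a feasible set, go through its elements and drop each one whose removal preserves feasibility. What remains is a minimal feasible set, and hence a solution. This is essentially the DomToIP procedure of \cite{CHP}. It therefore suffices to find a cheap feasible set, which Algorithm \ref{alg:buy} does.

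\begin{algorithm}[ht]
\KwIn{$P$, $x^*\in P$, $c\ge0$}
\KwOut{a feasible set $B\subseteq[t]$}
$B\leftarrow\emptyset$\;
\While{$B$ is not feasible}{
add to $B$ an element $i\in[t]\setminus B$ minimizing $c_i+\LP(B\cup\{i\},[t])$\;
}
\caption{The Buy algorithm}\label{alg:buy}
\end{algorithm}

Since $[t]$ is feasible, there are at most $t$ iterations. Write $R(B)=\LP(B,[t])$ and consider one iteration. Lemma \ref{lem:residual} gives a solution $Z\subseteq[t]$ with $c(Z\setminus B)\le gR(B)$. As $B$ is not feasible, there is a $j\in Z\setminus B$, and the point $\chi^Z$ shows that $c_j+R(B\cup\{j\})\le c(Z\setminus B)$. So the chosen element $i$ has $c_i+R(B\cup\{i\})\le gR(B)$. Using $R(B)\le L$, we get
\[ c_i\le R(B)-R(B\cup\{i\})+(g-1)L. \]
Summing over the iterations, the final set costs at most $R(\emptyset)+(g-1)tL\le(1+(g-1)t)L$. This proves Lemma \ref{lem:buy}.

\subsection{Proof of Lemma \ref{lem:meta}: From Rounding to Decomposition}

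The argument is that of Carr and Vempala \cite{CV02}. We include it because $C$ is unknown here. If $\emptyset$ is a solution, return it. Otherwise, for a nonempty list $F$ of solutions contained in $[t]$, consider the pruning LP of \cite{CHP} and its dual:
\begin{align*}
\nu(F)&=\max\Big\{\sum_{Z\in F}\theta_Z:\ \sum_{Z\in F}\theta_Z\chi^Z\le x^*,\ \theta\ge0\Big\}\\
&=\min\big\{cx^*:\ c\in\mathbb R^t_{\ge0},\ c(Z)\ge1\text{ for all }Z\in F\big\}.
\end{align*}
This value is positive and finite. An optimal vertex $\theta$ has at most $t$ nonzero entries, and $\theta/\nu(F)$ gives a $(1/\nu(F))$-decomposition. So we need a list with $\nu(F)\ge1/C$.

\begin{claim}\label{cl:test}
Given a rational $\gamma>0$, in polynomial time we can either find a list $F$ with $\nu(F)>\gamma$ or certify that $\gamma\ge1/C$.
\end{claim}
\begin{proof}
Given a separation oracle for a rational polyhedron and a bound on the length of its inequalities, the ellipsoid method finds a point in it or reports that it is empty, in oracle-polynomial time \cite[Theorem 6.4.1]{GLS}. We may assume that it queries a point before returning it. Start with $F=\emptyset$ and answer a query $c\in\mathbb Q^t$ as follows. If $c$ violates nonnegativity or $cx^*\le\gamma$, return a violated inequality. Otherwise let $Z=\mathcal A(c)$. If $c(Z)\ge1$, then $1\le C\gamma$ and we stop. If not, add $Z$ to $F$ and return the inequality $c(Z)\ge1$.

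If we never stop, no point is accepted, and all answers are correct for the polytope $\{c\ge0: cx^*\le\gamma,\ c(Z)\ge1\text{ for }Z\in F\}$ defined by the final list. The method therefore reports that this polytope is empty, which means $\nu(F)>\gamma$.
\end{proof}

Let $\Delta$ be $t!$ times a common denominator of the entries of $x^*$. By Cramer's rule every $\nu(F)$ has denominator at most $\Delta$, so distinct values differ by at least $\Delta^{-2}$. Start with $\gamma^-=0$, $\gamma^+=1$ and a list $F$ holding any one output of $\mathcal A$. Bisect with Claim \ref{cl:test}, keeping $\nu(F)>\gamma^-$ and $\gamma^+\ge1/C$, until $\gamma^+-\gamma^-\le\Delta^{-2}$. Then apply the claim once more, with $\gamma=\nu(F)$. Either $\nu(F)\ge1/C$, or we obtain $F'$ with $\nu(F')\ge\nu(F)+\Delta^{-2}>\gamma^+\ge1/C$. This proves Lemma \ref{lem:meta}.

\section{Thinning on Binary IPs}\label{sec:thin}

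We now prove Theorem \ref{thm:main} for all $r$. Fix $c\ge0$, and let $T=t/r\ge1$ and $\delta=g-1$. We use two procedures, one for $\delta T\le1$ and one for $\delta T>1$.

\paragraph{Branching on a block.} The first procedure is a version of FDT branching that fixes $r$ variables at a time.

\begin{lemma}\label{lem:block}
With at most $2^r\lceil T\rceil$ linear programs we can find a feasible subset of $[t]$ of cost at most $g^{\lceil T\rceil}L$.
\end{lemma}
\begin{proof}
Split $[t]$ into $\lceil T\rceil$ blocks of size at most $r$. Let $\Phi(B,U)=c(B)+\LP(B,U)$, and start from $(B,U)=(\emptyset,[t])$, where $\Phi\le L$. For each block $D$ in turn, move to the pair $(B\cup X,\,U\setminus(D\setminus X))$ that minimizes $\Phi$ over $X\subseteq D$. If $Z$ is the solution from Lemma \ref{lem:residual}, the choice $X=Z\cap D$ has value at most $c(B)+c(Z\setminus B)\le g\Phi(B,U)$. After the last block we have $B=U$ and $\Phi(B,B)\le g^{\lceil T\rceil}L$. So $B$ is feasible and has the required cost.
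\end{proof}

\paragraph{Deleting a batch.} The second procedure shrinks the allowed set while keeping an unknown cheap solution inside it. It borrows two familiar devices: exhaustive search within the parts of a partition, as in Halld\'orsson \cite{Hal00}, and grouping of sorted items, as in Fernandez de la Vega and Lueker \cite{FL81}.

\begin{lemma}\label{lem:batch}
Given $U\subseteq[t]$, $K>0$ and an integer $1\le w\le T$, we can list at most $w2^r$ subsets of $U$ such that every $Z\subseteq U$ with $c(Z)\le K$ lies in a listed set $U'$ with
\[ c(U')\le\Big(1-\frac1w\Big)c(U)+\frac{4TK}{w^2}. \]
\end{lemma}
\begin{proof}
Sort $U^-=\{i\in U:c_i\le K\}$ by nonincreasing cost. Cut it into consecutive groups of $q=\lceil T/w\rceil\le2T/w$ elements, the last group possibly smaller. There are at most $wr$ groups. Distribute them into $w$ classes of at most $r$ groups each. List every set obtained from $U^-$ by removing some of the groups of a single class.

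Let $Z\subseteq U$ have $c(Z)\le K$, so that $Z\subseteq U^-$. Say that a group is \emph{hit} if it meets $Z$. The first hit group costs at most $qK$. Each later hit group costs at most $q$ times the cost of an element of $Z$ in the preceding hit group. So the hit groups have total cost $h\le qK+qc(Z)\le4TK/w$. Some class holds at least a $1/w$ fraction of the remaining cost $c(U^-)-h$. Removing the groups of this class that are not hit leaves a listed set that contains $Z$ and costs at most $(1-1/w)c(U^-)+h/w$.
\end{proof}

Algorithm \ref{alg:thin} repeats this step with a slowly increasing $w$. The parameter $K$ is a guess for the cost of the solutions that must be kept.

\begin{algorithm}[ht]
\KwIn{$P$, $x^*\in P$, $c\ge0$, $r$, and $K>0$}
\KwOut{feasible sets $U_0\supseteq U_1\supseteq\cdots$}
$U_0\leftarrow[t]$\;
\For{$s=1$ \KwTo $\lceil T\rceil$}{
form the list of Lemma \ref{lem:batch} for $U_{s-1}$, $K$ and $w=\lceil s/2\rceil$\;
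keep the feasible sets of cost at most $16TK/s$, and stop if there are none\;
$U_s\leftarrow$ a kept set $U'$ minimizing $\LP(\emptyset,U')$\;
}
\caption{The Thin algorithm}\label{alg:thin}
\end{algorithm}

\begin{lemma}\label{lem:thin}
If $0\le s\le\lceil T\rceil$ and $g^sL\le K$, then Algorithm \ref{alg:thin} produces $U_s$, and $\LP(\emptyset,U_s)\le g^sL$.
\end{lemma}
\begin{proof}
The values of $w$ are allowed, since $\lceil s/2\rceil\le\lceil T/2\rceil\le T$. We use induction on $s$, the case $s=0$ being clear. By Lemma \ref{lem:residual}, $U_{s-1}$ contains a solution $Z$ with $c(Z)\le g^sL\le K$. Let $U'\supseteq Z$ be the listed set given by Lemma \ref{lem:batch}. If $s=1$, then $c(U')\le4TK$. If $s\ge2$, then $c(U_{s-1})\le16TK/(s-1)$, and
\[ \frac{c(U')}{TK}\le\Big(1-\frac1w\Big)\frac{16}{s-1}+\frac4{w^2}
=\frac{16}s-\frac{16(s-w)}{ws(s-1)}+\frac4{w^2}\le\frac{16}s. \]
The last step holds because $4w(s-w)\ge s^2-1\ge s(s-1)$. So $U'$ is kept, and $\LP(\emptyset,U_s)\le\LP(\emptyset,U')\le c(Z)\le g^sL$.
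\end{proof}

\paragraph{From feasible sets to the decomposition.} If $L=0$, the feasible set $[t]$ has cost $0$. Otherwise run Algorithm \ref{alg:thin} for every $K\in\{L,2L,4L,\dots\}$ with $K\le c([t])$. There are polynomially many such values, because $c([t])/L\le1/\min_{i\le t}x_i^*$. Take the cheapest among the sets produced, the set from Lemma \ref{lem:block}, and $[t]$. We show that it costs at most
\begin{equation}\label{eq:174}
(1+174\,\delta T)L.
\end{equation}

If $\delta T\le1$, then $g^{\lceil T\rceil}\le e^{2\delta T}\le1+7\delta T$, and Lemma \ref{lem:block} suffices.

If $\delta T>1$, let $s=\lceil1/\delta\rceil\le\lceil T\rceil$. Then $g^{s-1}\le e^{\delta(s-1)}\le e$. Also $g/s\le2\delta$: for $\delta\le1$ use $g\le2$ and $1/s\le\delta$, and for $\delta>1$ use $g\le2\delta$. Choose $K\in\{L,2L,4L,\dots\}$ with $g^sL\le K<2g^sL\le2egL$. If $K>c([t])$, then $c([t])<2egL\le4e\delta TL$, since $g=1+\delta\le2\delta T$. Otherwise this $K$ was tried, and Lemma \ref{lem:thin} gives a feasible set with
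\[ c(U_s)\le\frac{16TK}{s}\le32e\,TL\,\frac gs\le64e\,\delta TL\le174\,\delta TL. \]
This proves \eqref{eq:174}.

To remove the constant, run the procedure with $174r$ in place of $r$ if $174r\le t$. If $174r>t$, examine all $2^t\le2^{174r}$ subsets of $[t]$; by Lemma \ref{lem:residual} the cheapest feasible one costs at most $gL\le(1+\delta t/r)L$. In both cases we extract a solution of cost at most $(1+\delta t/r)L$, in time $2^{O(r)}$ times a polynomial. Lemma \ref{lem:meta} now gives Theorem \ref{thm:main}.

\section{A Lower Bound for Separation Oracles}\label{sec:oracle}

In this section we prove Theorem \ref{thm:oracle}. Every set of more than $t/2$ elements will be a solution, and we hide a random family of smaller solutions. The polytope uses only inequalities that a hidden set is unlikely to violate, so the oracle reveals little. Approximating a random 0/1 polytope by the halfspaces that cut off little probability is an idea of Dyer, F\"uredi and McDiarmid \cite{DFM92}. Our main task is to choose the distribution so that these inequalities already give gap at most $g$.

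\paragraph{Parameters.} Let $C=(g-1)t/(72r)$ and
\begin{gather*}
m=\lfloor t/2\rfloor,\qquad p=\Big\lceil\frac1{g-1}\Big\rceil,\qquad u=\frac1{p+1},\qquad q=2^r,\\
\Gamma=40t^3q,\qquad \Lambda=q^{7p},\qquad d=7pr+2.
\end{gather*}
Since $1+1/p\le g$, $\;80\le t\le q$, $\;p\le g/(g-1)$ and $d\le9pr$, we have
\begin{equation}\label{eq:params}
1/g\le pu,\qquad 2(t^2\Gamma)^p\le\Lambda,\qquad C\le\frac{gt}{8d}.
\end{equation}
If $4d>t$, then $C<g$. In this case the polytope $\{x\in[0,1]^t:\sum_ix_i\ge1/g\}$ has gap $g$, and its point $\frac1{gt}\mathbf 1$ has no $C$-decomposition at all. So assume $4d\le t$.

Call $A\subseteq[t]$ \emph{small} if $|A|\le m$, and \emph{large} otherwise. A small set has \emph{mass} $\mu(A)=1/\binom m{|A|}$. For $c\ge0$, let $\mu_c(s)$ be the total mass of the small sets with $c(A)<s$.

\paragraph{Growth of the mass.} The next lemma says that once the mass below a cost threshold is large, raising the threshold by the factor $1+1/p$ makes it much larger.

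\begin{lemma}\label{lem:growth}
Let $c\ge0$ satisfy $c(A)\ge1$ for every large $A$. If $\mu_c(pu)>\Lambda$, then $\mu_c(1)>\Gamma\Lambda/(2t)$.
\end{lemma}
\begin{proof}
A \emph{word} is an ordering of a small set, and its cost is the cost of that set. Give a word of length $\ell$ the weight $(m-\ell)!/m!$. Then the orderings of $A$ have total weight $\mu(A)$. For a set $A$ with $c(A)<pu$, define
\[ E(A)=\sum_{V\subseteq[t]\setminus A,\ c(V)<u}\binom{m-|A|}{|V|}^{-1}. \]
Each set $A\cup V$ here costs less than $1$ and so is small. If we append to an ordering of $A$ all possible strings of distinct new letters of cost less than $u$, the total weight obtained is $E(A)$ times the weight of that ordering.

\begin{claim}\label{cl:mono}
If $A'\subseteq A$ and $c(A)<pu$, then $E(A')\le tE(A)$.
\end{claim}
\begin{proof}
First let $A=A'\cup\{i\}$ with $i\notin A'$, and put $h=m-|A'|$. Each set counted in $E(A')$ equals $W$ or $W\cup\{i\}$ for some $W$ counted in $E(A)$. For $v=|W|\le h-1$ we have the identity
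\[ \binom hv^{-1}+\binom h{v+1}^{-1}=\frac{h+1}h\binom{h-1}v^{-1}. \]
Hence $E(A')\le\frac{h+1}hE(A)$. In general, add the elements of $A\setminus A'$ one by one. The factors telescope to at most $m+1\le t$.
\end{proof}

Call a word of cost less than $pu$ \emph{poor} if its set $A$ has $E(A)\le\Gamma$, and \emph{rich} otherwise. Cut a poor word as $v_1a_1v_2a_2\cdots a_{j-1}v_j$, where each $a_i$ is one letter and each $v_i$ is the longest prefix of the remaining string that costs less than $u$. The strings $v_i$ may be empty. Each $v_ia_i$ costs at least $u$, so $j\le p$.

Now sum the weights of the poor words piece by piece. By Claim \ref{cl:mono}, every prefix of a poor word has $E\le t\Gamma$. So, given such a prefix, summing over the next string $v_i$ multiplies its weight by at most $t\Gamma$. Summing over the next letter $a_i$ multiplies it by at most $t$. The poor words thus have total weight at most
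\[ \sum_{j=1}^p(t\Gamma)^jt^{j-1}\le(t^2\Gamma)^p\le\Lambda/2. \]

It follows that the rich words have weight more than $\Lambda/2$. Append to each of them every possible string of cost less than $u$. The resulting words cost less than $1$ and, counted with multiplicity, have weight more than $\Gamma\Lambda/2$. A word arises at most $m+1\le t$ times, at most once for each of its prefixes. The lemma follows.
\end{proof}

\paragraph{The hard polytope.} Declare each small set $A$ \emph{hidden} independently with probability $\mu(A)/(10q\Lambda)$. Let $\mathcal H$ consist of the hidden sets and the large sets.

Let $\mathcal N$ be the set of vectors $c\in\mathbb R^t_{\ge0}$ that are the unique solution of some $t$ equations, each of the form $c(A)=1$ or $c_i=0$. These vectors have encoding length polynomial in $t$, and $|\mathcal N|\le(2^t+t)^t\le e^{t^2}$. Call $c\in\mathcal N$ \emph{safe} if $c(A)\ge1$ for all large $A$ and $\mu_c(pu)\le\Lambda$. Safety does not depend on which sets are hidden. Define
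\[ P=\{x\in[0,1]^t:\ g\,cx\ge1\text{ for each safe $c$ such that $g\,c(A)\ge1$ for all hidden $A$}\} \]
and $x^*=\frac{4d}{gt}\mathbf 1$. Every member of $\mathcal H$ is a solution.

\begin{lemma}\label{lem:good}
We always have $x^*\in P$. With probability at least $1-e^{-t^2}$, we have $g(P)\le g$ and every solution contains a member of $\mathcal H$.
\end{lemma}
\begin{proof}
The sets of size $d$ have total mass $\binom td/\binom md\ge2^d=4\Lambda$. If $c([t])\le t/(4d)$, their average cost is at most $1/4$, so at least half of them cost less than $1/2\le pu$. Then $\mu_c(pu)\ge2\Lambda$ and $c$ is not safe. Hence $g\,cx^*>1$ for every safe $c$, and $x^*\in P$.

Call $c$ \emph{valid} if $c(A)\ge1$ for all $A\in\mathcal H$. Let $c\in\mathcal N$ be unsafe. If some large set costs less than $1$, then $c$ is never valid. Otherwise Lemma \ref{lem:growth} applies, and $c$ is valid with probability at most
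\[ \exp\Big(-\frac{\mu_c(1)}{10q\Lambda}\Big)\le\exp\Big(-\frac{\Gamma}{20tq}\Big)=e^{-2t^2}. \]
So with probability at least $1-e^{-t^2}$, every valid $c\in\mathcal N$ is safe. Assume this holds. The vertices of the polyhedron of valid vectors $c\ge0$ belong to $\mathcal N$, so each gives a defining inequality $g\,cx\ge1$ of $P$. Any valid $c\ge0$ dominates a convex combination of these vertices, so $g\,cx\ge1$ holds on $P$ for it as well. By scaling,
\[ \min_{A\in\mathcal H}c(A)\le g\,cx\qquad\text{for all $c\ge0$ and $x\in P$.} \]
Thus $g(P)\le g$. For a solution $Z$, taking $x=\chi^Z$ and $c=\chi^{[t]\setminus Z}$ shows that $Z$ contains a member of $\mathcal H$.
\end{proof}

\paragraph{What the oracle reveals.} Fix an order of the bounds $0\le x_i\le1$ and the inequalities $g\,cx\ge1$ with $c$ safe. The oracle for $P$ returns the first defining inequality of $P$ that the query violates, and accepts if there is none. The \emph{reference oracle} is the one obtained when no set is hidden.

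Fix the random bits of an algorithm, and run it on $x^*$ with the reference oracle for at most $q$ queries. This run does not depend on the hidden sets. An inequality $g\,cx\ge1$ returned in the run is missing from the definition of $P$ only if some hidden set has $c(A)<1/g\le pu$. As $c$ is safe, this has probability at most $1/(10q)$. So with probability at least $9/10$ none is missing. The run on $P$ is then identical, because $P$ is defined by a subset of the reference inequalities.

If the reference run outputs any small sets, let $B$ be the first of them. The subsets of $B$ have total mass at most $m+1\le q$. So $B$ contains a hidden set with probability at most $1/10$.

By \eqref{eq:params}, every $C$-decomposition of $x^*$ uses a solution of size at most $4dC/g\le t/2$, that is, a small one. Suppose the event of Lemma \ref{lem:good} holds and the algorithm succeeds on $P$. Then either the two runs differ, or $B$ exists and contains a hidden set. This has probability at most $1/5$, also after averaging over the random bits. An algorithm that succeeds with probability $1/2$ whenever $g(P)\le g$ would make it at least $(1-e^{-t^2})/2>1/5$. This proves Theorem \ref{thm:oracle}.

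\section{A Lower Bound for Extended Formulations}\label{sec:eth}

The randomized Exponential Time Hypothesis states that, for some $\epsilon>0$, no bounded-error algorithm decides 3-SAT on $\ell$ variables in time $O(2^{\epsilon\ell})$. We use a standard consequence \cite{IPZ01,CHKX06}.
\begin{quote}
There is an $\eta>0$ such that, for each fixed $k\ge3/\eta$, no bounded-error algorithm decides in time $O(m^{\eta k})$ whether an $m$-vertex graph has a $k$-clique.
\end{quote}
Indeed, by \cite{IPZ01} the hypothesis implies that 3-coloring $\ell$-vertex graphs takes time $2^{\Omega(\ell)}$. Splitting the vertices into $k$ parts and joining compatible proper colorings of different parts gives a $k$-clique instance with $m\le k3^{\lceil\ell/k\rceil}$.

We reduce from $k$-clique. The hashing in \eqref{eq:Pj} below is a polyhedral form of Marx's gap-creating reduction for monotone circuits \cite{Marx13}, used with polynomially large hash ranges as in Guruswami, Lin, Ren and Zheng \cite{GLRZ26}. Representing inputs by samples of a smaller ground set is in the spirit of Umans \cite{Uma99}. These reductions concern the minimum weight of a solution and do not bound an integrality gap. To bound it, we repeat the construction at many sample sizes. Whenever the LP is misled at one size, the next larger size supplies a true solution of comparable cost.

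\paragraph{Samples at many scales.} Fix $k\ge4$ and a rational $g\ge4k$. Let $G_0$ be a graph on $m$ vertices, with $m$ sufficiently large, and put $t=\lceil m^{1/k}\rceil$. Let $G$ consist of $t^2$ disjoint copies of $G_0$. Its vertex set is $[M]$, where $M=t^2m\le t^{k+2}$. Let $J$ be the largest integer with $4^{-J}t\ge1300\ln M$; we have $J\ge1$. For $0\le j\le J+1$, set
\[ p_j=4^{-j},\qquad \epsilon_j=\frac{2^{j-J}}{12},\qquad b_j=\Big(\frac12+3\epsilon_j\Big)t,\qquad a_j=\lceil p_j(b_j+\epsilon_jt)\rceil. \]
Then $b_0>t/2$, $\;b_{j+1}=b_j+3\epsilon_jt$, $\;b_{J+1}=t$, and $\epsilon_jp_jt\ge\epsilon_j^2p_jt\ge9\ln M$.

For each vertex $v$ and each $0\le j\le J$, form $W_j(v)\subseteq[t]$ by including each element with probability $p_j$, all choices being independent. Let
\[ Y_j(v)=\Big\{x\in[0,1]^t:\ \sum_{i\in W_j(v)}x_i\ge a_j\Big\}. \]
For $c\ge0$, let $\kappa_j(v)$ be the minimum of $cx$ over $Y_j(v)$. It is attained by the $a_j$ cheapest elements of $W_j(v)$, and is infinite if $|W_j(v)|<a_j$. Write $B_\tau=\{i:c_i\le\tau\}$ and $y^+=\max\{y,0\}$. For $b\le t$, put
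\[ f_c(b)=\int_0^\infty(b-|B_\tau|)^+\,d\tau,\qquad\text{so that } f_c(t)=c([t]). \]
Call $v$ \emph{regular} for $c$ if
\begin{equation}\label{eq:regular}
p_jf_c(b_j)\le\kappa_j(v)\le p_jf_c(b_{j+1})\qquad\text{for }0\le j\le J.
\end{equation}

\begin{lemma}\label{lem:regular}
With probability $1-o(1)$, for every $c\ge0$ fewer than $t^2$ vertices are not regular.
\end{lemma}
\begin{proof}
Call $v$ \emph{bad} for $B\subseteq[t]$ if $\big||W_j(v)\cap B|-p_j|B|\big|>\epsilon_jp_jt$ for some $j\le J$. By the Chernoff bound, each $j$ contributes probability at most $2\exp(-\epsilon_j^2p_jt/3)\le2M^{-3}$. So $v$ is bad for $B$ with probability at most $M^{-2}$, independently of the other vertices. The probability that some $B$ has $t$ or more bad vertices is at most $2^tM^tM^{-2t}=o(1)$.

Suppose no $B$ does. For any $c$ there are at most $t+1$ distinct sets $B_\tau$, so at most $(t+1)(t-1)$ vertices are bad for one of them. Every other vertex $v$ satisfies, for all $\tau$ and $j\le J$,
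\[ p_j(b_j-|B_\tau|)\le a_j-|W_j(v)\cap B_\tau|\le p_j(b_{j+1}-|B_\tau|). \]
Here the rounding in $a_j$ is absorbed by $\epsilon_jp_jt\ge1$. Since $\kappa_j(v)=\int_0^\infty(a_j-|W_j(v)\cap B_\tau|)^+d\tau$, taking positive parts and integrating gives \eqref{eq:regular}.
\end{proof}

From now on, assume that the event of Lemma \ref{lem:regular} holds.

\paragraph{The formulation.} Since $W_0(v)=[t]$, the polytope $P_0=Y_0(v)$ does not depend on $v$. For $1\le j\le J$, let
\begin{equation}\label{eq:Pj}
P_j=\bigcap_{\pi=1}^{t^6}\ \conv\bigcup_{\rho\in\mathbb Z_\pi^k}\ \bigcap_{1\le h<i\le k}\ \conv\bigcup_{\substack{uv\in E(G)\\ u\equiv\rho_h,\ v\equiv\rho_i\ (\mathrm{mod}\ \pi)}}\big(Y_j(u)\cap Y_j(v)\big).
\end{equation}
Edges are taken in both orientations. Our instance is
\[ x^*=\frac{kp_J}{g}\mathbf 1,\qquad P=\conv\big(\{x^*\}\cup P_0\cup P_1\cup\dots\cup P_J\big). \]

We write $P$ down with Balas's construction \cite{Bal98}. Suppose the polytopes $R_i$ are projections of systems $A_ix+D_iy\ge d_i$ that include $0\le x\le1$. Then $\conv\bigcup_iR_i$ is the projection of
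\[ x=\sum_ix^i,\qquad \sum_i\lambda_i=1,\qquad \lambda\ge0,\qquad A_ix^i+D_iy^i\ge\lambda_id_i\ \text{ for all }i. \]
This remains true if some $R_i$ are empty, since $\lambda_i=0$ forces $x^i=0$. For an intersection we simply join the systems. The expression for $P$ has constant depth and $t^{O(k)}$ terms. So for an absolute constant $\sigma$, in time $t^{\sigma k}$ we obtain an extended formulation of size $N\le t^{\sigma k}$. Adding redundant inequalities if needed, we may assume $N\ge M$.

\begin{lemma}\label{lem:level}
Let $c\ge0$, and let $\opt$ be the least cost of a solution of $P$.
\begin{enumerate}
\item[(a)] For every $k$-clique $Q$ of $G$ and $0\le j\le J$, we have $\opt\le\sum_{v\in Q}\kappa_j(v)$.
\item[(b)] If $1\le j\le J$ and $x\in P_j$ has $cx<p_jf_c(b_j)$, then $G$ has a $k$-clique $Q$ with $\kappa_j(v)\le cx$ for all $v\in Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
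For (a), let $Q=\{v_1,\dots,v_k\}$ and assume the sum is finite. Let $Z$ be the union, over $v\in Q$, of the $a_j$ cheapest elements of $W_j(v)$. Then $\chi^Z\in Y_j(v)$ for every $v\in Q$. Hence $\chi^Z\in P_j$; for $j\ge1$, take $\rho_i=v_i\bmod\pi$ for each $\pi$.

For (b), let $X=\{v:\kappa_j(v)\le cx\}$. No vertex of $X$ is regular, so $|X|<t^2$. The product of the pairwise differences in $X$ has at most $t^4\log M$ prime factors. For large $t$ there are more primes than this below $t^6$. So, as in \cite{FKS84}, there is a $\pi\le t^6$ modulo which the members of $X$ are distinct.

A linear function attains its minimum over the convex hull of a union of polytopes on one of them. Applying this twice in \eqref{eq:Pj}, for this $\pi$, gives a $\rho$ with the following property. For all $h<i$ there is an edge $uv$ with $u\equiv\rho_h$ and $v\equiv\rho_i$ such that $Y_j(u)\cap Y_j(v)$ has a point of cost at most $cx$. In particular $u,v\in X$. Each residue $\rho_i$ therefore belongs to exactly one vertex $v_i\in X$, and $v_1,\dots,v_k$ are pairwise adjacent.
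\end{proof}

\begin{lemma}\label{lem:cases}
If $G_0$ has a $k$-clique, then $g(P)\le g$. Otherwise every solution has more than $t/2$ elements.
\end{lemma}
\begin{proof}
Suppose $G_0$ has a $k$-clique, and fix $c\ge0$. One of the $t^2$ copies of $G_0$ consists of regular vertices. By Lemma \ref{lem:level}(a) and \eqref{eq:regular},
\begin{equation}\label{eq:opt}
\opt\le kp_jf_c(b_{j+1})\qquad\text{for }0\le j\le J.
\end{equation}
It suffices to prove $\opt\le g\,cx$ for $x=x^*$ and for $x$ in each $P_j$. For $x^*$, inequality \eqref{eq:opt} with $j=J$ gives $\opt\le kp_Jc([t])=g\,cx^*$. For $x\in P_0$ we have $\opt\le cx$, as $P_0$ is integral. Let $x\in P_j$ with $j\ge1$. If $cx<p_jf_c(b_j)$, the two parts of Lemma \ref{lem:level} give $\opt\le k\,cx$. Otherwise \eqref{eq:opt} at level $j-1$ gives
\[ \opt\le kp_{j-1}f_c(b_j)=4kp_jf_c(b_j)\le4k\,cx\le g\,cx. \]

Now suppose $G_0$ has no $k$-clique. Let $|Z|\le t/2$ and $c=\chi^{[t]\setminus Z}$. Then $f_c(b_j)=b_j-|Z|>0$ for all $j$. So $cx>0$ on $P_0$, and by Lemma \ref{lem:level}(b) also on $P_1,\dots,P_J$. Moreover $cx^*>0$. Hence $cx>0$ on all of $P$, while $c(Z)=0$. Thus $Z$ is not a solution.
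\end{proof}

\paragraph{From a decomposition to a clique test.} Let $\beta_0\ge4$ be an integer to be fixed below, and let $\beta=\beta_0\max\{\sigma,10400\}$. Suppose that an algorithm as in Theorem \ref{thm:eth} exists for some $\alpha$ and $g\ge\beta\alpha$. Take $k=\beta_0\alpha$, so that $g\ge4k$ and $N\le t^{\beta\alpha}$. Run the algorithm on $(P,x^*)$ for its allotted time. Accept if its output includes a set $Z$ with $|Z|\le t/2$ and $\chi^Z\in P$. Only a smallest output set needs to be checked, and one LP does this.

If $G_0$ has no $k$-clique, we never accept, by Lemma \ref{lem:cases}. If it has one, then $g(P)\le g$, and with probability at least $1/2$ we get a decomposition with factor
\[ C=\frac{gt}{\beta\alpha\log N}\le\frac{gt}{10400\,k\ln M}. \]
By the choice of $J$ we have $\sum_ix^*_i=kp_Jt/g<5200\,k\ln M/g$. So some solution in the decomposition has at most $t/2$ elements, and we accept. The event of Lemma \ref{lem:regular} fails with probability $o(1)$, so two independent repetitions give a bounded-error test.

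For fixed $k$ we have $t^k=O(m)$. The test therefore takes time $O(m^{\sigma'\alpha})$ for an absolute constant $\sigma'$. Choosing $\beta_0\ge\max\{\sigma',3\}/\eta$ contradicts the lower bound for $k$-clique. This proves Theorem \ref{thm:eth}.

\section{Concluding Remarks}

The Buy algorithm solves only linear programs over faces of $P$, and may be useful as a heuristic for a single objective. We have not tested it. The constants in the Thin algorithm are not optimized, and Lemma \ref{lem:meta} uses the ellipsoid method, so we make no claim that the full decomposition is faster than FDT in practice.

Two questions remain. First, Theorem \ref{thm:eth} uses auxiliary continuous variables and a gap that grows with the exponent of the running time. We do not know whether the same bound holds for polynomial-size systems in the binary variables alone, or for a fixed gap close to $1$. Second, Theorem \ref{thm:oracle} determines $C$ up to a constant factor, but it does not determine $C-1$ when $g-1$ is much smaller than $r/t$.

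\end{document}
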